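\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\enc}[1]{\mathbf{E}_{#1}}
\newcommand{\dec}[1]{\mathbf{D}_{#1}}

\title{Percolation Determines the Sample Complexity\\ of Universal Machine Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
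\maketitle

\begin{abstract}
A universal translation system is trained on a network of bilingual corpora that differ in size and in subject. In the encoder-decoder model of Zhao, Hu and Risteski, the known guarantee requires each corpus to be large enough to learn its own language pair, and all corpora to share one domain. We remove both requirements and determine the minimax risk on every network.

Open each language pair at a rate equal to the size of its corpus, and let $\tau$ be the median time at which the $K$ languages become connected. For linear encoders in dimension $d$, and for the hardest group of $2^d$ encoders, the minimax probability that some pair mistranslates a sentence is $\Theta(\min\{1,d\tau\})$, with universal constants. Every empirical risk minimizer attains this rate. Thus even one sentence per language pair suffices once $K\gg d\log K$.

When the corpora mix at most $d/2$ topics in different proportions, the minimax risk is, up to universal constants, the value of a linear program in the connection times of the topics. The upper bound holds for any number of topics, and it extends to all groups of uniformly Lipschitz encoders with a loss that is polylogarithmic for parametric classes. For linear encoders with $d\gtrsim\log K$, we also determine the risk of each individual pair up to a factor $O(\log K)$.
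\end{abstract}

\section{Introduction}
Multilingual translation systems are trained on whatever parallel text is available and are then asked to translate between all pairs of languages~\citep{johnson}. Most of the available corpora are small, and many cover a narrow range of subjects~\citep{shen}. The reason to train one system on all of them is the hope that they will fill each other's gaps.

\citet{zhao} introduced a framework in which this hope can be examined. In their model, a sentence is a latent meaning passed through an invertible decoder, and the decoders belong to a known group. They proved that if all corpora have the same distribution of meanings, and each is large enough to learn its own pair, then unseen pairs can be translated with an error controlled by summing along a path. They also proved that when the distributions differ, a representation with the same distribution on every corpus must translate badly. The first result uses one path at a time, so it does not show any gain from pooling small corpora. The second rules out one kind of method without saying what is achievable. Two questions remain:
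\begin{enumerate}
\item \emph{How accurately can we translate from a given network of corpora, including one in which no corpus suffices for its own pair?}
\item \emph{How much does a mismatch between the domains of the corpora cost?}
\end{enumerate}

A single percolation quantity answers both. Let each language pair open after an exponential time whose rate is the size of its corpus. The \emph{connection time} $\tau$ is the median time at which the open pairs connect all the languages. The formal version of the next statement consists of Theorems~\ref{thm:lower} and~\ref{thm:main} and Corollary~\ref{cor:minimax}.

\begin{theorem}[Minimax risk, Informal]
On every network of corpora, the minimax risk of universal translation with encoders of complexity $d$ is $\Theta(\min\{1,d\tau\})$. If there are at most $d/2$ topics, and topic $t$ has connection time $\tau_t$ and test frequency $q_t$, the minimax risk is of order
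\[
\max\Big\{\sum_t q_tx_t:\ 0\le x_t\le1,\ \sum_t x_t/\tau_t\le d\Big\}.
\]
Any encoders that fit the training data attain these rates, without knowledge of the topics.
\end{theorem}

A particular pair of languages can be much easier than the network as a whole. Theorem~\ref{thm:pairlower} and Corollary~\ref{cor:pair} identify the relevant parameter.

\begin{theorem}[Individual pairs, Informal]
For linear encoders in dimension $d\gtrsim\log K$, the minimax risk of a given pair is $\min\{1,d/\kappa\}$ up to a factor $O(\log K)$. Here $\kappa$ is the largest minimum cut of a subnetwork that contains the pair.
\end{theorem}

The upper bounds are the main difficulty. An argument that proceeds edge by edge cannot start when the corpora are small. A union bound over all $K$ encoders pays $Kd$ in place of $d$. We instead discard a small set of meanings, and show that on the rest the weighted count of wrong solutions is bounded by products of Potts partition functions. These are controlled by percolation.

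\paragraph{Notation and Setup}
The languages are $1,\dots,K$, with $K\ge2$. They are the vertices of a connected \emph{translation graph} $H$. Edge $e$ carries a corpus of $n_e\ge1$ sentence pairs, and $n=\sum_en_e$. Let $\Fcal$ be a known group of bijections of a space $\Zcal$. Language $v$ has an unknown encoder $\enc{v}\in\Fcal$ and the decoder $\dec{v}=\enc{v}^{-1}$. All sets and maps are assumed measurable.

There are $T$ \emph{topics}, which are unknown distributions $P_1,\dots,P_T$ on $\Zcal$. A training pair on $e=\{u,v\}$ is $(\dec{u}z,\dec{v}z)$, where the meaning $z$ is drawn from the mixture $\dist_e=\sum_t\alpha_{e,t}P_t$. All training pairs are independent, and their topics are hidden. Test meanings are drawn from $Q=\sum_tq_tP_t$. We call $(H,(n_e),\alpha,q)$ the \emph{design}, and write
\[
w_t(e)=n_e\alpha_{e,t}
\]
for the expected number of pairs on topic $t$ in corpus $e$. The deterministic model of \citet{zhao} is the case $T=1$. Arbitrary corpus distributions on a finite $\Zcal$ are covered by making each meaning a topic.

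A learner outputs a translator $f_{u\to v}$ for each ordered pair of languages. Its \emph{failure set} is
\[
\Bad=\{z\in\Zcal:\ f_{u\to v}(\dec{u}z)\ne\dec{v}z\text{ for some }u\ne v\},
\]
and its \emph{risk} is $\Exp\,Q(\Bad)$. This bounds the error of every pair at once. The \emph{minimax risk} is the infimum over learners of the supremum of the risk over topics and encoders.

For nonnegative edge weights $w$, let $\lambda(w)$ be the weight of a minimum cut. Open each edge $e$ at an independent exponential time of rate $w(e)$, and let $C_s$ be the number of connected components at time $s$.

\begin{definition}[Connection time]
The connection time $\tau(w)$ is the value of $s$ at which $\Pr(C_s=1)=1/2$. It is $\infty$ if $\lambda(w)=0$. We write $\tau_t=\tau(w_t)$ and $\lambda_t=\lambda(w_t)$, omit the subscript when $T=1$, and set
\[
\Phi(d)=\max\Big\{\sum_tq_tx_t:\ x\in[0,1]^T,\ \sum_tx_t/\tau_t\le d\Big\}.
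\]
\end{definition}
For one topic, $\Phi(d)=\min\{1,d\tau\}$. Rescaling $x$ shows that $\Phi(cd)\le c\,\Phi(d)$ for $c\ge1$.

\section{Related Work}
\paragraph{Theory of Multilingual Translation}
The model, the translation graph and the training objective are due to \citet{zhao}. \citet{alshedivat} obtain zero-shot guarantees from an objective that encourages agreement between translations. \citet{goldwasser} study translation without parallel text, and \citet{yanli} study identifiability from the joint distributions of pairs of modalities. With two languages, our problem is that of learning a group element from its action. \citet{xli} gives optimal rates for that problem in terms of the height of the group, using pointwise stabilizers as we do. For finite groups and $K=2$, our upper bound reduces to Occam's razor~\citep{blumer}. Our subject is the dependence on the network.

\paragraph{Recovery from Pairwise Measurements}
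\citet{chen} relate exact recovery from noisy pairwise differences to the minimum cut, with bounds that match on homogeneous graphs for alphabets of polynomial size. \citet{abbe} and \citet{polyanskiy} use percolation to prove impossibility results for synchronization. In our setting an observation reveals the action of a group element at one point from an arbitrary distribution. Exact recovery may therefore be impossible, and the goal is prediction. The linear case is related to the rigidity of body-bar frameworks~\citep{tay}, but our constraints need not be generic.

\paragraph{Random Sampling of Matroids and Codes}
\citet{karger} showed that a random sample of a matroid with many disjoint bases is spanning, at a cost logarithmic in the rank. Removing a few elements so that the remainder obeys a counting bound is a central idea in the sparsification of graphs, codes and submodular functions~\citep{benczur,khanna,quanrud}. Lemma~\ref{lem:core} is a form of this idea, and its proof is the greedy argument of \citet{edmonds}. For nonabelian $\Fcal$ the solutions of our constraints need not form a subgroup of $\Fcal^K$, so the counting theorems for codes do not apply directly. In the linear case we avoid the logarithmic cost by means of a concavity theorem of \citet{dughmi}.

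\section{Lower Bounds on Every Translation Graph}
\label{sec:negative}
We begin with the limits that a design imposes. Both theorems in this section apply to arbitrary randomized learners, even those that know the topics and do not use encoders.

\subsection{All Pairs at Once}
The first obstruction is a rare word. Its translations can be learned only if the corpora in which it occurs connect all the languages.

\begin{theorem}[Lower bound, all pairs]
\label{thm:lower}
Let $\Zcal=\RR^d$ with $d\ge2T$, and suppose that $\Fcal$ contains the $2^d$ diagonal sign matrices. For every design, the minimax risk is at least $\Phi(d)/16$.
\end{theorem}
\begin{proof}
Let $x$ attain $\Phi(d/2)$. Put $d_t=\max\{1,\lceil x_t/\tau_t\rceil\}$ and $p_t=x_t/(2d_t)$. Then $\sum_td_t\le d/2+T\le d$ and $p_t\le\min\{1,\tau_t\}/2$. Give each topic $t$ its own $d_t$ coordinate axes. Under $P_t$, each of these axes is chosen with probability $p_t$, and $z$ is then a unit vector on that axis with a uniform sign. With the remaining probability $z=0$. Let $\dec{v}=\mathrm{diag}(b_v)$, where all entries $b_{v,i}$ are independent uniform signs.

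Fix an axis $i$ of topic $t$, and mark the edges whose corpora contain a nonzero example on this axis. Edges are marked independently, with probabilities
\[
1-(1-\alpha_{e,t}p_t)^{n_e}\le1-\exp(-2p_tw_t(e)).
\]
Since $2p_t\le\tau_t$, the marked graph is disconnected with probability at least $1/2$.

An example on axis $i$ and edge $\{u,v\}$ reveals only $b_{u,i}b_{v,i}$ and an independent uniform sign. The likelihood is therefore unchanged if we flip $b_{v,i}$ throughout one marked component. So for $u,v$ in different components, $b_{u,i}b_{v,i}$ is uniform given the data. A test sentence $y$ on axis $i$ in language $u$ is independent of $b$, and its translation is $b_{u,i}b_{v,i}\,y$. It is mistranslated with probability at least $1/2$. Summing over the axes, the risk averaged over $b$ is at least
\[
\frac14\sum_tq_td_tp_t=\frac{\Phi(d/2)}8\ge\frac{\Phi(d)}{16}.\qedhere
\]
\end{proof}

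\subsection{A Single Pair}
Let $T=1$. The \emph{strength} $\kappa(u,v)$ is the largest minimum cut, with weights $n_e$, of an induced subgraph of $H$ containing $u$ and $v$~\citep{benczur}. The risk of the pair is $\Pr(f_{u\to v}(\dec{u}z)\ne\dec{v}z)$, taken over the training data and $z\sim Q$.

\begin{theorem}[Lower bound, single pair]
\label{thm:pairlower}
Let $\Fcal=GL_d(\RR)$ with $d\ge\log_2K+3$. For every design with $T=1$ and all $u\ne v$, the minimax risk of the pair is at least $\frac1{22}\min\{1,d/\kappa(u,v)\}$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(u,v)$. Every induced subgraph containing $u$ and $v$ has a cut of weight at most $\kappa$. Starting from $H$, repeatedly take such a cut and remove the side containing neither $u$ nor $v$, until a cut separates them. This gives an ordered partition $A_1,\dots,A_m$ of the languages with $u\in A_{m-1}$ and $v\in A_m$, in which at most $\kappa$ training pairs join each part to the later parts.

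Put $r=d-2$ and $p=\min\{1,r/(2\ee\kappa)\}$. With probability $p$, let $z=(\xi,y)\in\RR^{d-1}\times\RR$ be standard Gaussian, and otherwise let $z=0$. All languages in $A_i$ have the decoder $(\xi,y)\mapsto(\xi,y+\langle b_i,\xi\rangle)$, where the $b_i$ are independent standard Gaussian vectors. The probability that more than $r$ nonzero pairs join $A_i$ to later parts is at most $\binom{\kappa}{r}p^r\le2^{-r}\le1/(2K)$. So with probability at least $p/2$, this happens for no $i$ and the test meaning $(\xi_0,y_0)$ is nonzero. Condition on this event and on all the vectors $\xi$, which are almost surely in general position.

The training data and the test input amount to two kinds of observations. There are values $y+\langle b_i,\xi\rangle$, each with its own independent Gaussian noise $y$. There is also an exact value $\langle b_i-b_j,\xi\rangle$ for each nonzero pair between distinct parts $A_i$ and $A_j$. The posterior of $b$ thus has a density on the affine subspace defined by the exact values.

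We construct a direction $\beta$ in this subspace. Set $\beta_m=0$. Choose $\beta_{m-1}$ orthogonal to the at most $d-2$ vectors $\xi$ observed between $A_{m-1}$ and $A_m$, but not to $\xi_0$. For $i=m-2,\dots,1$, choose $\beta_i$ to solve the at most $d-2$ independent equations $\langle\beta_i-\beta_j,\xi\rangle=0$ with $j>i$. The quantity $\langle b_m-b_{m-1},\xi_0\rangle$ varies along $\beta$. Hence the correct translation has a posterior without atoms, and the learner errs almost surely. Finally, $d\ge4$ gives $p/2\ge\min\{1,d/\kappa\}/(8\ee)$.
\end{proof}

\paragraph{Remark}
Suppose that $u$ and $v$ are linked only through $m\ge2$ pivot languages, each sharing $n_0$ pairs with $u$ and $n_0$ with $v$. The maximum flow between $u$ and $v$ is $mn_0$ and their effective resistance is $2/(mn_0)$, but $\kappa(u,v)=2n_0$. So neither flow nor resistance governs the worst-case risk.

\section{Sample Complexity of Joint Training}
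\label{sec:positive}
We now show that the obstruction in Theorem~\ref{thm:lower} is, up to a constant factor, the worst one possible.

\subsection{Training Procedure and the Effective Corpus}
\paragraph{Training Procedure}
Encoders $E_1,\dots,E_K\in\Fcal$ are \emph{consistent} if $E_ux=E_vx'$ for every training pair $(x,x')$ on every edge $\{u,v\}$. They define the translators $f_{u\to v}=E_v^{-1}E_u$. The true encoders are consistent, so the consistent families are exactly the minimizers of the empirical objective of \citet{zhao}. For $\Fcal=GL_d(\RR)$, one can be found by solving a linear system. The solution space contains a tuple of invertible matrices, so a Gaussian element of it almost surely consists of invertible matrices.

In the analysis we use $h_v=E_v\dec{v}\in\Fcal$. Consistency says that $h_uz=h_vz$ for each training meaning $z$ on $\{u,v\}$, and
\[
\Bad=\{z:\ h_1z,\dots,h_Kz\text{ are not all equal}\}.
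\]

\begin{definition}[Effective corpus]
The effective corpus is the finite measure $\nu=\sum_tP_t/\tau_t$ on $\Zcal$.
\end{definition}

\subsection{Main Result: The Minimax Risk of Every Design}
\begin{theorem}[Sample complexity on an arbitrary network]
\label{thm:main}
Fix any design, topics and true encoders.
\begin{enumerate}
\item[(a)] If $\Fcal$ is finite and $0<\delta<1$, then with probability at least $1-\delta$, every consistent family satisfies
\[
\nu(\Bad)\le8\log_2|\Fcal|+2\log_2(1/\delta).
\]
\item[(b)] If $\Zcal=\RR^d$ and $\Fcal\subseteq GL_d(\RR)$, then every rule for choosing a consistent family satisfies
\[
\Exp\,\nu(\Bad)\le4d.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark}
Neither right-hand side depends on $K$, $T$ or the graph. Up to constants, these are the classical bounds for learning one function from a sample that contains $1/\tau_t$ examples of each topic $t$. In this sense the network is as good as a corpus of that composition translated into all $K$ languages.

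\begin{corollary}[Minimax risk]
\label{cor:minimax}
Let $d\ge2$. For every design, every consistent learner has risk at most $4\Phi(d)$ if $\Fcal\subseteq GL_d(\RR)$, and at most $10\Phi(d)$ if $|\Fcal|\le2^d$. If $d\ge2T$ and $\Fcal$ is $GL_d(\RR)$, the orthogonal group or the group of diagonal sign matrices, then
\[
\tfrac1{16}\Phi(d)\ \le\ \text{minimax risk}\ \le\ 4\Phi(d).
\]
\end{corollary}
\begin{proof}
Put $x_t=\Exp P_t(\Bad)$. The risk is $\sum_tq_tx_t$, and $\sum_tx_t/\tau_t=\Exp\,\nu(\Bad)$. This is at most $4d$ in the linear case. In the finite case, integrating the tail bound gives at most $8d+2/\ln2\le10d$. Now use $\Phi(cd)\le c\,\Phi(d)$ and Theorem~\ref{thm:lower}.
\end{proof}

To apply the result, we use the following estimate, proved in Lemma~\ref{lem:perc}:
\begin{equation}
\frac{\ln2}{\lambda(w)}\le\tau(w)\le\frac{4\ln K}{\lambda(w)}.
\label{eq:cut}
\end{equation}
Both ends occur up to constants. A tree with equal weights attains the upper end, and a tree with one very light edge attains the lower end. So the minimum cut alone does not determine the rate.

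\begin{corollary}[Individual pairs]
\label{cor:pair}
Let $T=1$ and $\Fcal\subseteq GL_d(\RR)$. Every consistent learner has risk at most $16\,d\ln K/\kappa(u,v)$ on each pair $u\ne v$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) and \eqref{eq:cut} to the induced subgraph that attains $\kappa(u,v)$. The data outside this subgraph serve only as independent randomness for the learner.
\end{proof}

\paragraph{Pooling Small Corpora}
Take $T=1$ and the complete graph with one sentence pair on each edge. Then $\lambda=K-1$, and the risk is $O(d\log K/K)$. A learner restricted to any fixed spanning tree has risk at least $1/16$ in the worst case, by Theorem~\ref{thm:lower}. Joint training can thus be accurate when every individual corpus is far too small.

\paragraph{The Total Budget}
Let $T=1$ and $K\ge3$. Lemma~\ref{lem:perc}(b) gives $\Exp C_{2\tau}\le2$. Counting isolated vertices and using Jensen's inequality gives $\Exp C_{2\tau}\ge K\exp(-4\tau n/K)$. Hence every design has $\tau\ge K\ln(K/2)/(4n)$. By \eqref{eq:cut}, this order is attained whenever $\lambda=\Omega(n/K)$. For the groups in the last statement of Corollary~\ref{cor:minimax}, the least total number of sentence pairs that yields risk $\epsilon\le1/32$ is therefore $\Theta(dK\log K/\epsilon)$. Stars, cycles and complete graphs with equal corpora all use their data optimally, up to constants.

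\paragraph{Domain Mismatch}
Take the complete graph with $K\ge3$ and $m$ pairs per edge. Let there be one topic for each Hamiltonian path, with disjoint supports. Corpus $e$ mixes uniformly the $2T/K$ topics whose paths contain $e$, and $Q$ mixes all topics uniformly. Two corpora with a common language are then at total variation distance $1-1/(K-1)$. By \citet[Theorem~3.1]{zhao}, a representation with the same distribution on both corpora has errors that sum to at least this number.

On the other hand, $\lambda_t=mK/(2T)$, so $\nu\ge\frac{mK}{8\ln K}Q$. Consistent encoders therefore have risk $O(d\log K/(mK))$, the same order as with no mismatch. They are also nearly language-invariant on test data, since the distributions of $h_uz$ and $h_vz$ for $z\sim Q$ differ by at most $Q(\Bad)$ in total variation.

\subsection{Proof of the Main Theorem}
We use one lemma about the graph and one about the meanings.

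\paragraph{Percolation Bounds}
For a labeling $x=(x_1,\dots,x_K)$ of the languages, let $w(\partial x)$ be the total weight of the edges $\{u,v\}$ with $x_u\ne x_v$.

\begin{lemma}
\label{lem:perc}
Suppose $\lambda=\lambda(w)>0$, and let $\tau=\tau(w)$.
\begin{enumerate}
\item[(a)] The inequalities \eqref{eq:cut} hold.
\item[(b)] $\Pr(C_{2k\tau}\ge j+1)\le2^{-kj}$ for all integers $k\ge1$ and $j\ge0$. In particular, $\Exp C_{2\tau}\le2$.
\item[(c)] Let $q\ge1$ be an integer, and let $\Lambda_1,\dots,\Lambda_K$ be sets of size at most $q$, with $|\Lambda_1|=1$. Then
\[
\sum_{x\in\Lambda_1\times\dots\times\Lambda_K}\exp\big(-4\tau\log_2(q)\,w(\partial x)\big)\le q.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A minimum cut is entirely closed at time $\tau$ with probability $\ee^{-\tau\lambda}$, so $\ee^{-\tau\lambda}\le1/2$. When there are $c\ge2$ components, the edges between them have total weight at least $c\lambda/2$. The expected time to connect is thus at most $\sum_{c=2}^K2/(c\lambda)\le2\ln K/\lambda$. Markov's inequality gives the upper bound.

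(b) Replace each edge $e$ by two opposite arcs, each open independently with probability $1-\ee^{-k\tau w(e)}$. Declaring an edge open when either arc is open gives the percolation at time $2k\tau$. Let $A$ be the event that some vertex cannot be reached from vertex $1$ along open arcs. An exploration from vertex $1$ tests each edge in at most one direction. So the reachable set has the law of the component of vertex $1$ at time $k\tau$, an observation of \citet{mcdiarmid}. The percolation at time $k\tau$ is a union of $k$ independent copies of the one at time $\tau$, whence $\Pr(A)\le2^{-k}$.

If $C_{2k\tau}\ge j+1$, there are $j$ components that avoid vertex $1$. For each of them, the arcs entering it are closed, and this certifies $A$. These $j$ sets of arcs are disjoint. The inequality of \citet{bk} states that under a product measure, a monotone event $A$ has $j$ disjoint certificates with probability at most $\Pr(A)^j$. This proves the tail bound, and summing over $j$ bounds the mean.

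(c) The case $q=1$ is immediate. For $q\ge2$, put $k=\lceil\log_2q\rceil+1\le2\log_2q$ and $s=4\tau\log_2q\ge2k\tau$. As in \citet{fk}, $\ee^{-sw(\partial x)}$ is the probability that $x$ is constant on each component at time $s$. At most $q^{C_s-1}$ labelings have that property. By (b), the sum is at most
\[
\Exp\,q^{C_s-1}\le\sum_{j\ge0}q^j2^{-kj}\le2\le q.\qedhere
\]
\end{proof}

\paragraph{A Core of Meanings}
Some meanings carry much information and occur too rarely to be learned. The next lemma sets them aside and spreads the remaining information according to frequency. Given a set function $f$ and an ordering $\sigma=(\omega_1,\omega_2,\dots)$, write
\[
\Delta_\sigma(\omega_i)=f(\{\omega_1,\dots,\omega_i\})-f(\{\omega_1,\dots,\omega_{i-1}\}).
\]

\begin{lemma}
\label{lem:core}
Let $\nu$ be a finite measure on a finite set $\Omega$, let $f:2^\Omega\to\RR$ be nondecreasing with $f(\emptyset)=0$, and let $a>0$. There are a set $\Omega^*\subseteq\Omega$ and a random ordering $\sigma$ of $\Omega^*$ such that
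\[
\nu(\Omega\setminus\Omega^*)\le a\big(f(\Omega)-f(\Omega^*)\big)
\qquad\text{and}\qquad
a\,\Exp\Delta_\sigma(\omega)\le\nu(\omega)\quad\text{for all }\omega\in\Omega^*.
\]
\end{lemma}
\begin{proof}
Let $\Omega^*$ minimize $af(A)+\nu(\Omega\setminus A)$ over $A\subseteq\Omega$. Comparison with $A=\Omega$ gives the first inequality. Comparison with $A\subseteq\Omega^*$ gives $a(f(\Omega^*)-f(A))\le\nu(\Omega^*\setminus A)$. For any $y:\Omega^*\to[0,\infty)$, let $\sigma$ list $\Omega^*$ in increasing order of $y$. Then
\[
a\sum_\omega y(\omega)\Delta_\sigma(\omega)=a\int_0^\infty\big(f(\Omega^*)-f(\{y\le s\})\big)\,ds\le\int_0^\infty\nu(\{y>s\})\,ds=\sum_\omega y(\omega)\nu(\omega).
\]
By the minimax theorem, one random ordering satisfies this inequality in expectation for all $y$. Take $y$ to be the indicator of a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For a subgroup $S$ of $\Fcal$, let $\Zcal_S$ be the set of points with stabilizer $S$. For $z\in\Zcal_S$, we have $h_uz=h_vz$ exactly when $h_u^{-1}h_v\in S$. Let $\Omega$ be the finite set of \emph{cells} $\omega=(t,S)$ with $\tau_t<\infty$ and $\Zcal_S\ne\emptyset$. Give $\omega$ the mass $\nu(\omega)=P_t(\Zcal_S)/\tau_t$ and a representative $z_\omega\in\Zcal_S$. For $A\subseteq\Omega$, let $f(A)$ be the base-two logarithm of the index in $\Fcal$ of the subgroup fixing all $z_\omega$ with $\omega\in A$. Apply Lemma~\ref{lem:core} with $a=8$, and put $f^*=f(\Omega^*)$.

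Replacing each $h_v$ by $h_1^{-1}h_v$ changes neither consistency nor $\Bad$, so we consider only families with $h_1=\mathrm{id}$. The \emph{pattern} of such a family is the array $x$ with columns $x_\omega=(h_vz_\omega)_{v\le K}$, for $\omega\in\Omega^*$. Define its energy by
\[
\En(x)=\sum_{\omega=(t,S)\in\Omega^*}P_t(\Zcal_S)\,w_t(\partial x_\omega)=\sum_{\omega=(t,S)\in\Omega^*}\nu(\omega)\,\tau_t\,w_t(\partial x_\omega).
\]
A training pair on $\{u,v\}$ \emph{refutes} $x$ if its topic and meaning lie in a cell $\omega\in\Omega^*$ at which the entries of $u$ and $v$ differ. The expected number of refuting pairs is $\En(x)$. By independence, $x$ is unrefuted with probability at most $\ee^{-\En(x)}$. The pattern of a consistent family is unrefuted.

We claim that the following sum over distinct patterns has a bound independent of $K$:
\begin{equation}
\sum_x\ee^{-\En(x)/2}\le2^{f^*}.
\label{eq:partition}
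\end{equation}
By Lemma~\ref{lem:core} and Jensen's inequality,
\begin{equation}
\ee^{-\En(x)/2}\le\Exp_\sigma\prod_{\omega=(t,S)\in\Omega^*}\exp\big(-4\tau_t\,\Delta_\sigma(\omega)\,w_t(\partial x_\omega)\big).
\label{eq:jensen}
\end{equation}
Fix $\sigma=(\omega_1,\omega_2,\dots)$, and let $G_i$ be the subgroup fixing $z_{\omega_1},\dots,z_{\omega_i}$. The first $i-1$ columns of a pattern determine each coset $h_vG_{i-1}$. Given these columns, entry $v$ of column $i$ lies in the set $h_vG_{i-1}z_{\omega_i}$, whose size is
\[
[G_{i-1}:G_i]=2^{\Delta_\sigma(\omega_i)}.
\]
Entry $1$ is always $z_{\omega_i}$. By Lemma~\ref{lem:perc}(c), the sum of the $i$th factor in \eqref{eq:jensen} over all possible $i$th columns is at most $2^{\Delta_\sigma(\omega_i)}$, whatever the earlier columns are. Summing out the columns from last to first gives $\prod_i2^{\Delta_\sigma(\omega_i)}=2^{f^*}$. Averaging over $\sigma$ proves \eqref{eq:partition}.

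By \eqref{eq:partition}, the probability that some pattern of energy greater than $y$ is unrefuted is at most $2^{f^*}\ee^{-y/2}$. So with probability at least $1-\delta$, the pattern of every consistent family satisfies
\[
\En(x)\le2\ln2\,\big(f^*+\log_2(1/\delta)\big).
\]
A nonconstant column $x_\omega$ contributes at least $\nu(\omega)\tau_t\lambda_t\ge\nu(\omega)\ln2$ to the energy. Adding the mass of the cells outside $\Omega^*$, we obtain
\[
\nu(\Bad)\le8\big(f(\Omega)-f^*\big)+2f^*+2\log_2(1/\delta)\le8\log_2|\Fcal|+2\log_2(1/\delta).\qedhere
\]
\end{proof}

For linear encoders, dimension takes the place of counting. We use the following result of \citet[Claims~4.5 and~4.6]{dughmi}. Given finitely many vectors indexed by $i$, keep vector $i$ independently with probability $1-\ee^{-x_i}$. Then the expected rank of the kept vectors is a concave function of $x\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
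Let $\mathbf1_1,\dots,\mathbf1_K$ be the standard basis of $\RR^K$. To a meaning $z$ on edge $\{u,v\}$, associate the vector $(\mathbf1_u-\mathbf1_v)\otimes z$, with either sign. Let $S$ be the span of the training vectors. Call $z$ \emph{settled} if $(\mathbf1_u-\mathbf1_v)\otimes z\in S$ for all $u,v$, and let $U$ be the set of unsettled meanings. For a consistent family, the linear map $\mathbf1_v\otimes z\mapsto h_vz$ vanishes on $S$. Hence $\Bad\subseteq U$, and it suffices to prove $\Exp\,\nu(U)\le4d$.

We may assume that the topics have finite support. Indeed, replace each $P_t$ by the empirical distribution of $N$ independent draws. The $\tau_t$ do not change. The training meanings and one test meaning have their original joint law unless a draw is used twice, and the probability of that tends to zero as $N\to\infty$.

Let $\Omega$ consist of the cells $\omega=(t,z)$ with $\tau_t<\infty$ and $P_t(z)>0$. Put $\nu(\omega)=P_t(z)/\tau_t$, and let $f(A)$ be the rank of the meanings in $A$. Apply Lemma~\ref{lem:core} with $a=4$, and put $f^*=f(\Omega^*)$. The random set $B=\{\omega:\Delta_\sigma(\omega)=1\}$ consists of $f^*$ cells with linearly independent meanings, and $\Pr(\omega\in B)\le\nu(\omega)/4$. The \emph{core rank} of a collection of examples is the rank of the vectors of those examples whose cells are in $\Omega^*$. It is at most $(K-1)f^*$.

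\emph{Half of the data nearly attains full core rank.} Let $\Psi(x)$ be the expected core rank when each pair $(e,\omega)$, with $\omega\in\Omega^*$, occurs an independent Poisson number of times with mean $x(e,\omega)$. This function is nondecreasing and concave. For $\omega=(t,z)$, put
\[
x^B(e,\omega)=2\tau_tw_t(e)\,\ind(\omega\in B),\qquad\bar x(e,\omega)=\tfrac12w_t(e)P_t(z).
\]
Then $\Exp_Bx^B\le\bar x$. Under $x^B$, different cells of $B$ contribute linearly independent subspaces. The rank contributed by $(t,z)$ has the law of $K-C_{2\tau_t}$ for the weights $w_t$. By Lemma~\ref{lem:perc}(b),
\[
\Psi(\bar x)\ge\Exp_B\Psi(x^B)\ge(K-2)f^*.
\]

The intensity $\bar x$ arises if each training example is replaced by a $\mathrm{Poisson}(1/2)$ number of independent examples from the same corpus. With everything else fixed, let $g(j)$ be the expected core rank when one example is replaced by $j$ of them. Submodularity of rank gives $g(j)\le g(0)+j(g(1)-g(0))$. So changing a $\mathrm{Poisson}(1/2)$ count to a $\mathrm{Bernoulli}(1/2)$ count does not decrease the expectation. Making this change for every example shows the following. If each training example is selected independently with probability $1/2$, the selected examples have expected core rank at least $(K-2)f^*$.

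\emph{The other half tests the result.} Add the unselected examples one at a time. The core rank increases by at most $f^*$ in expectation. For a subspace $S'$, let $\pi_e(S')$ be the probability that a fresh example on $e$ has its cell in $\Omega^*$ and its vector outside $S'$. When an example on $e$ is added, it is independent of the current span $S'\subseteq S$ of core vectors. Its expected contribution is thus $\Exp\pi_e(S')\ge\Exp\pi_e(S)$. Therefore
\[
\frac12\,\Exp\sum_en_e\pi_e(S)\le f^*.
\]
For a fixed $z$, the relation $(\mathbf1_u-\mathbf1_v)\otimes z\in S$ is an equivalence relation on the languages. If $z\in U$, the edges on which it fails contain a cut, so their $w_t$-weight is at least $\lambda_t\ge\ln2/\tau_t$. It follows that
\[
\sum_en_e\pi_e(S)\ge\ln2\cdot\nu\big(\{(t,z)\in\Omega^*:z\in U\}\big).
\]
Adding the cells outside $\Omega^*$ gives $\Exp\,\nu(U)\le4(d-f^*)+2f^*/\ln2\le4d$.
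\end{proof}

\subsection{Extension to Lipschitz Encoders and Decoders}
\citet{zhao} work with groups of bounded Lipschitz maps and measure their size by the covering number $\mathcal N(\Fcal,r)$ in the supremum norm. Since the maps are bijections, we read boundedness as a condition on the domain. Let $\Zcal\subset\RR^k$ be compact, and let every element of $\Fcal$ be $\rho$-Lipschitz, with $\rho\ge1$. Define
\[
\Bad_\epsilon=\{z:\ \|f_{u\to v}(\dec{u}z)-\dec{v}z\|_2>\epsilon\text{ for some }u\ne v\}.
\]

\begin{theorem}[Sample complexity, Lipschitz setting]
\label{thm:lipschitz}
Fix any design with $n\ge2$, and let $J=\lceil\log_2n\rceil$, $\epsilon>0$ and $0<\delta<1$. Suppose that the integer $d\ge1$ satisfies
\[
\mathcal N\Big(\Fcal,\frac{\epsilon}{\rho K\Gamma^J}\Big)<2^d,\qquad\text{where }\Gamma=72\rho(kKd)^2.
\]
Then with probability at least $1-\delta$, every consistent family satisfies
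\[
\nu(\Bad_\epsilon)=O\big(d\log^2n+\log(1/\delta)\big),
\]
with a universal constant.
\end{theorem}

\paragraph{Remark}
For a parametric class, with $\log\mathcal N(\Fcal,r)=O(p\log(2/r))$ for $r\le1$, and for $\epsilon\le1$, one can take $d=O(p\log n\log(\rho kpn/\epsilon))$. When $T=1$, the squared loss of every pair is at most $\epsilon^2+\mathrm{diam}(\Zcal)^2\,\tau\,\nu(\Bad_\epsilon)$. On a domain of constant diameter, a squared loss of $\eta$ thus requires only $\widetilde O(p/\eta)$ sentence pairs \emph{across each cut}. Theorem~4.1 of \citet{zhao} asks for at least order $p/\eta^2$ pairs \emph{on each edge}, though it also allows nonzero training error.

The proof is in Appendix~\ref{app:missing}. It replaces stabilizers by approximate stabilizers and reduces the energy by half at each of $J$ scales.

\section{Discussion and Conclusion}
We have determined, up to universal constants, the minimax risk of universal translation on every network of corpora, for linear encoders and for the hardest finite group of size $2^d$, provided that $d\ge2T$. The answer depends on the network only through the connection times of the topics. Small corpora pool their information across cuts, and mismatched domains are harmless as long as each topic connects the languages well. For data collection, this suggests strengthening the sparse cuts of each topic.

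The results have three limitations. They concern deterministic, correctly aligned translations with encoders from a group, and we make no claim about randomized decoders or noisy alignments. The bounds for an individual pair differ by a factor $O(\log K)$. Finally, we give an efficient way to find consistent encoders only for the general linear group.

\begin{thebibliography}{99}
\small
\bibitem[Abbe and Boix(2018)]{abbe}
E.~Abbe and E.~Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.

\bibitem[Al-Shedivat and Parikh(2019)]{alshedivat}
M.~Al-Shedivat and A.~P. Parikh. Consistency by agreement in zero-shot neural machine translation. arXiv:1904.02338, 2019.

\bibitem[Baldwin and Saxl(1976)]{baldwin}
J.~T. Baldwin and J.~Saxl. Logical stability in group theory. \emph{J. Austral. Math. Soc.}, 21, 1976.

\bibitem[Bencz\'ur and Karger(1996)]{benczur}
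A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.

\bibitem[van den Berg and Kesten(1985)]{bk}
J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, 22, 1985.

\bibitem[Blumer et~al.(1987)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Inform. Process. Lett.}, 24, 1987.

\bibitem[Chen et~al.(2016)]{chen}
Y.~Chen, C.~Suh, and A.~J. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory}, 62, 2016. arXiv:1504.01369.

\bibitem[Dughmi et~al.(2011)]{dughmi}
S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In \emph{STOC}, 2011. arXiv:1103.0040.

\bibitem[Edmonds(1970)]{edmonds}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

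\bibitem[Fortuin and Kasteleyn(1972)]{fk}
C.~M. Fortuin and P.~W. Kasteleyn. On the random-cluster model I. \emph{Physica}, 57, 1972.

\bibitem[Goldwasser et~al.(2022)]{goldwasser}
S.~Goldwasser, D.~F. Gruber, A.~T. Kalai, and O.~Paradise. A theory of unsupervised translation motivated by understanding animal communication. arXiv:2211.11081, 2022.

\bibitem[Johnson et~al.(2017)]{johnson}
M.~Johnson et~al. Google's multilingual neural machine translation system: Enabling zero-shot translation. \emph{TACL}, 5, 2017.

\bibitem[Karger(1998)]{karger}
D.~R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Program.}, 82, 1998.

\bibitem[Khanna et~al.(2024)]{khanna}
S.~Khanna, A.~Putterman, and M.~Sudan. Code sparsification and its applications. In \emph{SODA}, 2024.

\bibitem[Li(2026)]{xli}
X.~Li. Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel--Ruffini threshold for the Natarajan dimension. arXiv:2610.18154, 2026.

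\bibitem[Li et~al.(2026)]{yanli}
Y.~Li, Y.~Deng, Y.~Sun, G.~Luo, K.~Zhang, and G.~Chen. Multimodal LLMs under pairwise modalities. arXiv:2605.21059, 2026.

\bibitem[McAllester(1999)]{mcallester}
D.~A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.

\bibitem[McDiarmid(1980)]{mcdiarmid}
C.~McDiarmid. Clutter percolation and random graphs. \emph{Math. Program. Study}, 13, 1980.

\bibitem[Nash-Williams(1961)]{nash}
C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.}, 36, 1961.

\bibitem[Quanrud(2024)]{quanrud}
K.~Quanrud. Quotient sparsification for submodular functions. In \emph{SODA}, 2024.

\bibitem[Shen et~al.(2019)]{shen}
J.~Shen et~al. The source-target domain mismatch problem in machine translation. arXiv:1909.13151, 2019.

\bibitem[Tay(1984)]{tay}
T.-S. Tay. Rigidity of multi-graphs I: Linking rigid bodies in $n$-space. \emph{J. Combin. Theory Ser. B}, 36, 1984.

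\bibitem[Tutte(1961)]{tutte}
W.~T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.}, 36, 1961.

\bibitem[Zhao et~al.(2020)]{zhao}
H.~Zhao, J.~Hu, and A.~Risteski. On learning language-invariant representations for universal machine translation. In \emph{ICML}, 2020. arXiv:2008.04510.
\end{thebibliography}

\appendix
\section{Missing Proofs in Section~\ref{sec:positive}}
\label{app:missing}
It remains to prove Theorem~\ref{thm:lipschitz}. We may assume $\nu\ne0$.

\paragraph{An Invariant Metric}
By the Arzel\`a--Ascoli theorem, the uniform closure of $\Fcal$ is a compact group of $\rho$-Lipschitz bijections. A finite cover of $\Fcal$ by closed balls also covers its closure. So we may assume that $\Fcal$ is compact and use its Haar probability measure. The metric $\varrho(x,y)=\sup_{g\in\Fcal}\|gx-gy\|_2$ is invariant under $\Fcal$, and
\[
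\|x-y\|_2\le\varrho(x,y)\le\rho\|x-y\|_2.
\]
Put $r_0=\epsilon/(K\Gamma^J)$. By hypothesis, there are a set $\Fcal_0\subseteq\Fcal$ with $|\Fcal_0|<2^d$ and a map $\psi:\Fcal\to\Fcal_0$ with $\varrho(\psi(g)z,gz)\le r_0$ for all $g$ and $z$. For $h\in\Fcal^K$ and $W\subseteq\Zcal$, define the energy at scale $r$ by
\[
\En_r(h,W)=\sum_{e=\{u,v\}}n_e\,\dist_e\big(\{z\in W:\varrho(h_uz,h_vz)>r\}\big).
\]

\paragraph{Random Spanning Trees}
A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees~\citep{nash,tutte}. By scaling the weights and taking a limit, each topic with $\lambda_t>0$ has a distribution $\pi_t$ on spanning trees $Y$ with $\pi_t(e\in Y)\le2w_t(e)/\lambda_t$. Define a measure on pairs $(z,Y)$ by
\[
\mu=\sum_t\frac{\lambda_t}2\,P_t\otimes\pi_t.
\]
For $W\subseteq\Zcal$, write $\mu(W)$ for the mass of $\{z\in W\}$. By \eqref{eq:cut}, $\mu(W)\ge\frac{\ln2}2\nu(W)$. Also $\mu(z\in W,\ e\in Y)\le n_e\dist_e(W)$ for each edge $e$. Hence the total mass of $\mu$ is at most $n$, and
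\begin{equation}
\int_{z\in W}\big|\{\{u,v\}\in Y:\varrho(h_uz,h_vz)>r\}\big|\,d\mu(z,Y)\le\En_r(h,W).
\label{eq:trees}
\end{equation}

\begin{lemma}
\label{lem:step}
Let $r\ge r_0$ and $a=2d(4+\ln K)$. With probability at least $1-\delta$, for every consistent $h$ and every $W\subseteq\Zcal$ there is a set $W'\subseteq\Zcal$ with $\mu(W\setminus W')\le a+1$ and
\[
\En_{\Gamma r}(h,W')\le\tfrac12\En_r(h,W)+d(7+\ln n)+\ln(1/\delta).
\]
\end{lemma}
\begin{proof}
Put $s=8kdK^2r$, $r'=9\rho k^2dK^2r$ and $r''=2dr'$. Then $r'\ge\rho\sqrt k\,s+r$ and $4r''=\Gamma r$. We say that $g$ moves $z$ by $\varrho(gz,z)$.

\emph{Step 1: approximate closure.} For a finite $A\subseteq\Zcal$, let $\cl(A)$ be the set of points $z$ such that every $g\in\Fcal$ that moves each point of $A$ by at most $r'$ moves $z$ by at most $r''$. We claim that a sequence with $z_i\notin\cl(z_1,\dots,z_{i-1})$ for all $i$ has fewer than $d$ terms. The argument adapts that of \citet{baldwin}.

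Suppose there are $d$ terms. Choose $g_i$ that moves $z_i$ by more than $r''$ and each earlier point by at most $r'$. Consider the products $g_1^{\beta_1}\cdots g_d^{\beta_d}$ for $\beta\in\{0,1\}^d$. If two exponent vectors first differ at $i$, cancel the common prefix and evaluate at $z_i$. In each product, the factors after position $i$ together move $z_i$ by at most $(d-1)r'$. So the two images are more than $r''-2(d-1)r'\ge2r_0$ apart. Thus $\psi$ is injective on these $2^d$ products, a contradiction.

\emph{Step 2: a weighted union bound.} We use a randomized form of Occam's razor, in the style of \citet{mcallester}. A \emph{seed} consists of $d$ independent draws $(z_i,Y_i)$ from the normalization of $\mu$, and an independent, uniformly shifted grid of cubes of side $s$ in $\RR^k$. The seed is independent of the training data. Let $[x]$ be the cube containing $x$. Given the seed, let $p$ be the law of $([\psi(\gamma)z_i])_{i\le d}$ for a Haar-distributed $\gamma$. Its entropy is at most $\ln|\Fcal_0|\le d$.

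A \emph{description} consists of a number $b\in\{0,\dots,d-1\}$, edge sets $M_i\subseteq Y_i$ for $i\le b$, and a table of cubes $(X_{v,i})_{v\le K,\,i\le b}$. We call the components of $Y_i\setminus M_i$ \emph{pieces}. Column $i$ must be constant on each of them. Row $v$ must equal $([f_vz_i])_{i\le b}$ for some $f_v\in\Fcal_0$, and we let $f_v$ be the first such element. The weight of the description is
\[
\Pi=\frac1d\prod_{i\le b}\Big(\ee^{-1}K^{-|M_i|}\prod_{v}p(X_{v,i}\mid X_{v,1},\dots,X_{v,i-1})\Big),
\]
where $v$ ranges over the least vertices of the pieces of $Y_i\setminus M_i$. Conditioning on a null event gives weight zero. Since $\sum_{M\subseteq Y_i}K^{-|M|}\le\ee$, summing column by column shows that the weights total at most $1$.

A training meaning $z$ on $\{u,v\}$ \emph{refutes} the description if $z\in\cl(z_1,\dots,z_b)$ and $\varrho(f_uz,f_vz)>2r''$. Let $m$ be the expected number of refuting examples. The description is unrefuted with probability at most $\ee^{-m}$. By Markov's inequality, with probability at least $1-\delta$ over the training data,
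\begin{equation}
\Exp_{\mathrm{seed}}\sum_{\text{unrefuted descriptions}}\Pi\,\ee^{m}\le1/\delta.
\label{eq:occam}
\end{equation}
Assume \eqref{eq:occam}. Fix a consistent $h$ and a set $W$, and write $\En=\En_r(h,W)$.

\emph{Step 3: choosing the points.} Call $(z,Y)$ \emph{light} if $z\in W$ and at most $\En/a$ edges $\{u,v\}$ of $Y$ have $\varrho(h_uz,h_vz)>r$. By \eqref{eq:trees}, the pairs with $z\in W$ that are not light have mass at most $a$.

Read the draws in order. After $i\ge0$ draws, let $U_i$ be the set of light pairs with $z\notin\cl(z_1,\dots,z_i)$. If $\mu(U_i)\le1$, stop and put $b=i$. Otherwise require the next draw to lie in $U_i$. Call the sequence of draws \emph{admissible} if it meets all these requirements. By Step~1, an admissible sequence stops with $b<d$. Each requirement has conditional probability at least $1/n$, so the sequence is admissible with probability at least $n^{-d}$. For an admissible sequence, $W'=\cl(z_1,\dots,z_b)$ satisfies $\mu(W\setminus W')\le a+1$.

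\emph{Step 4: a description of large weight.} Fix an admissible sequence. Let $M_i$ consist of the edges $\{u,v\}\in Y_i$ with $\varrho(h_uz_i,h_vz_i)>r$, so that $|M_i|\le\En/a$. Draw a Haar-distributed $\gamma$ and set $X_{v,i}=[\psi(\gamma h_v)z_i]$.

On a piece, the points $\psi(\gamma h_v)z_i$ form a set of diameter at most $(K+1)r\le2Kr$. The grid splits this set with probability at most $2kKr/s$. There are at most $dK$ pieces, so with probability at least $3/4$ none is split and we have a description.

For each $v$, the element $\gamma h_v$ is Haar-distributed. Given the grid, the mean of $-\ln p(X_{v,i}\mid X_{v,1},\dots,X_{v,i-1})$ is therefore the $i$th conditional entropy of $p$. These entropies sum to at most $d$. Each column has at most $\En/a+1$ pieces, and the pieces do not depend on $\gamma$. By Markov's inequality, with probability at least $3/4$ the factors $p$ contribute at most $4(\En/a+1)d$ to $-\ln\Pi$.

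Consequently, for a set of grids of probability at least $1/2$, some $\gamma$ gives a description with
\[
-\ln\Pi\le\ln d+d+\frac{\En}a\,d\ln K+4\Big(\frac{\En}a+1\Big)d\le\frac{\En}2+6d.
\]

\emph{Step 5: comparing the description with $h$.} In such a description, $f_vz_i$ and $\psi(\gamma h_v)z_i$ lie in one cube. So $(\gamma h_v)^{-1}f_v$ moves each of $z_1,\dots,z_b$ by at most $\rho\sqrt k\,s+r\le r'$, and hence moves each point of $W'$ by at most $r''$. By invariance of $\varrho$,
\[
\big|\varrho(f_uz,f_vz)-\varrho(h_uz,h_vz)\big|\le2r''\qquad\text{for all }z\in W'\text{ and all }u,v.
\]
Since $h$ is consistent, the description is unrefuted. The same inequality gives $m\ge\En_{4r''}(h,W')$. Let $\En'$ be the infimum of $\En_{\Gamma r}(h,W')$ over admissible sequences. Then \eqref{eq:occam} implies
\[
\tfrac12\,n^{-d}\exp\big(\En'-\En/2-6d\big)\le1/\delta.
\]
As $\ln2<d$, some admissible sequence gives the required set $W'$.
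\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Put $r_j=\Gamma^jr_0$. Apply Lemma~\ref{lem:step} at the scales $r_0,\dots,r_{J-1}$, each with failure probability $\delta/J$, and suppose that all its conclusions hold. Fix a consistent $h$. Start from $W_0=\Zcal$, for which $\En_{r_0}(h,W_0)\le n\le2^J$, and let $W_{j+1}$ be the set that the lemma provides for $W_j$ at scale $r_j$. Then
\[
\mu(\Zcal\setminus W_J)\le J(a+1),\qquad\En_{r_J}(h,W_J)\le1+2d(7+\ln n)+2\ln(J/\delta).
\]
The translation error from $u$ to $v$ at $z$ is $\|E_v^{-1}h_uz-E_v^{-1}h_vz\|_2\le\varrho(h_uz,h_vz)$. Since $r_J=\epsilon/K$, for $z\in\Bad_\epsilon$ every spanning tree has an edge $\{u,v\}$ with $\varrho(h_uz,h_vz)>r_J$. By \eqref{eq:trees}, $\mu(\Bad_\epsilon\cap W_J)\le\En_{r_J}(h,W_J)$. Using $K\le n+1$, we conclude that
\[
\nu(\Bad_\epsilon)\le\frac2{\ln2}\Big(J(a+1)+\En_{r_J}(h,W_J)\Big)=O\big(d\log^2n+\log(1/\delta)\big).\qedhere
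\]
\end{proof}

\end{document}
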